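# Third Order Is Attainable and Best Possible for Nonnegative Bicubic Spline Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function that is nonnegative and has a Lipschitz Hessian in a neighbourhood of a rectangle is shown to have a nonnegative $C^1$ bicubic spline interpolant with error $O(h^3)$ on every rectangular grid of small mesh size $h$. The construction is local. Its constant depends neither on the mesh ratio nor on how close the function comes to zero. The order three cannot be raised, even for quartic polynomials. This remains true for rational bicubic patches whose denominators have bounded ratios between their corner values, a class that contains the splines of Hussain and Hussain for all positive weights and all derivative values.

**Keywords:** Positive Data, Rational Bicubic Spline, Approximation Order, Sum of Squares.

## 1. Introduction

Concentrations, probability densities and water depths are never negative, and a surface fitted to samples of them should share this property. The constraint takes effect where the quantity is close to zero, so a useful error bound must remain valid there. Unconstrained bicubic Hermite interpolation has error $O(h^4)$. This paper determines how much of that accuracy survives the constraint.

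Several constructions of nonnegative interpolating surfaces are known. Schmidt [11] used rational biquadratic splines with large rationality parameters. Brodlie, Mashwama and Butt [2] restricted the derivatives of a bicubic spline. Hussain and Hussain [7], whose paper is our starting point, kept the derivatives and restricted the weights of a rational bicubic spline. Peng, Li and Sun [10] modified the gradients of a $C^1$ rational spline, and Schumaker and Speleers [12] did so for macro-elements on triangulations. We know of no error bound of order above two for these schemes that is uniform as the data approach zero.

Accuracy is better understood in related problems. Nochetto and Wahlbin [9] showed that linear positivity-preserving operators cannot be highly accurate. Beatson [1], Després [3], and Kirby and Shapero [8] showed that range constraints cost no order when interpolation is not required. Fefferman, Israel and Luli [4] studied nonnegative interpolation by general smooth functions rather than splines. Hu, Kopotun and Yu [6] studied univariate approximation with sign conditions on the error; an obstruction of that kind underlies our lower bounds.

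Section 2 defines the splines and observes that the positivity test of [7] limits the accuracy to order two. Section 3 develops a different test, suggested by the sum of squares decomposition of Fefferman and Phong [5]. Section 4 uses it to attain order three with polynomial splines in every dimension, for functions that are nonnegative slightly beyond the domain. Section 5 proves that no choice of derivatives or weights in [7] can do better. Section 6 gives consequences, and Section 7 lists what remains open.

## 2. Rational Bicubic Spline

Let a rectangle $D$ be divided into closed cells by a rectangular grid, and let $h$ be the longest side of a cell. We write $\|\cdot\|$ for the supremum norm of a function and the operator norm of a matrix.

A *rational bicubic spline* $S$ is a family of patches $P/Q$, one on each cell. Here $P$ and $Q$ have degree at most three in each variable, $Q>0$ on the cell, and patches meeting at a node have the same value and gradient there. No further matching is required, and an inequality for $S$ is understood to hold for every patch.

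For $\kappa\ge1$, let $\mathcal R_\kappa$ consist of the splines in which, on each cell, any two corner values of $Q$ have ratio at most $\kappa$. The denominators in [7] are products of two cubics of the form
$$(1-t)^3+\alpha(1-t)^2t+\beta(1-t)t^2+t^3,\qquad \alpha,\beta>0.$$
They equal $1$ at all corners. Thus those splines belong to $\mathcal R_1$, even when the weights vary from cell to cell. So do all polynomial $C^1$ bicubic splines.

All our lower bounds use the *test grid*, which divides $[-1,1]\times[0,2]$ into $N^2$ squares of side $h=2/N$.

Theorem 4.1 of [7] ensures positivity by making all Bernstein coefficients of $P$ positive. To see the cost, take $N$ odd and $F=x^2+\delta$ with $\delta\ge0$. On the bottom edge of the middle column put $X=x/h\in[-\frac12,\frac12]$ and $S/h^2=p(X)/q(X)$. Then
$$|p/q-X^2|\le\varepsilon:=(\|S-F\|+\delta)/h^2.$$
The cubic Bernstein polynomials sum to $1$, and each is at least $1/8$ at the midpoint. Nonnegative coefficients therefore give $\|p\|\le8p(0)\le8\varepsilon\|q\|$, so $\|X^2q\|\le9\varepsilon\|q\|$. Since $\|X^2q\|$ and $\|q\|$ are equivalent norms on cubics, $\varepsilon$ is bounded below. This gives the following instance of a familiar limitation of nonnegative bases.

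**Proposition 2.1.** *There is $c>0$ with the following property. On the test grid with $N$ odd, a rational bicubic spline whose numerators have nonnegative Bernstein coefficients satisfies $\|S-(x^2+\delta)\|\ge ch^2$ for $0\le\delta\le ch^2$.*

## 3. A Sum of Squares Test

In this section and the next, $D$ is a box in $\mathbb R^d$. A *cubic spline* is a tensor-product cubic Hermite spline. It is determined by the numbers $\partial_IS(v)$, where $v$ is a node, $I\subseteq\{1,\dots,d\}$ and $\partial_I=\prod_{k\in I}\partial_k$. Every choice of these numbers gives a $C^1$ function.

### 3.1. Positivity on a cell

Let $x$ be an interior point of a cell with sides $h_k$, and let $t_k\in(0,1)$ be its local coordinates. Choose a random vertex $V$ with independent coordinates. The $k$th coordinate is at the upper end with probability $\pi_k=t_k^2(3-2t_k)$ and at the lower end with probability $1-\pi_k=(1-t_k)^2(1+2t_k)$. In these two cases let $r_k$ take the respective values
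$$r_k^+=-\frac{h_k(1-t_k)}{3-2t_k},\qquad r_k^-=\frac{h_kt_k}{1+2t_k}.$$
The Hermite formula then reads
$$S(x)=\mathbb E\sum_I\partial_IS(V)\prod_{k\in I}r_k.\tag{3.1}$$
With $\lambda_k=2/((1+2t_k)(3-2t_k))$, direct calculation gives
$$r_k^--r_k^+=h_k(1-\lambda_k),\qquad \mathbb E\,r_k^2=\pi_k(1-\pi_k)h_k^2\lambda_k^2.\tag{3.2}$$

Suppose that vectors $g(v),a_1(v),\dots,a_d(v)\in\mathbb R^d$ are attached to each vertex, and that
$$\partial_kS(v)=\langle g(v),a_k(v)\rangle,\quad \partial_k\partial_lS(v)=\langle a_k(v),a_l(v)\rangle\ \ (k\ne l),\quad \partial_IS(v)=0\ \ (|I|\ge3).\tag{3.3}$$
Put $W=g(V)+\sum_kr_ka_k(V)$. Completing the square in (3.1) gives
$$S(x)=\mathbb E\left[S(V)-\tfrac12|g(V)|^2\right]+\tfrac12\mathbb E|W|^2-\tfrac12\sum_k\mathbb E\left[r_k^2|a_k(V)|^2\right].\tag{3.4}$$

Let $\chi_k$ be $1$ if the $k$th coordinate of $V$ is at the upper end and $0$ otherwise, and set
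$$\Delta_k=\mathbb E[W\mid\chi_k=1]-\mathbb E[W\mid\chi_k=0].$$
The variables $(\chi_k-\pi_k)/\sqrt{\pi_k(1-\pi_k)}$ are orthonormal. Bessel's inequality therefore gives
$$\mathbb E|W|^2\ge\sum_k\pi_k(1-\pi_k)|\Delta_k|^2.$$
Inserting this and (3.2) in (3.4), and passing to the boundary by continuity, we obtain the test.

**Lemma 3.1.** *Assume (3.3). If $|\Delta_k|\ge h_k\lambda_k|a_k(u)|$ for all interior points $x$, all $k$ and all vertices $u$ of a cell, then on that cell*
$$S\ge\min_v\left(S(v)-\tfrac12|g(v)|^2\right).$$

If $g$ is affine and $a_k=\partial_kg$, the hypothesis holds with equality. For other data we make room by shortening the vectors $a_k$.

### 3.2. Shortening the slopes

We use vector soft thresholding, as in the group lasso [13], and average over the threshold to obtain a Lipschitz bound.

Fix a unit vector $e$ and $\Theta>0$. For a symmetric positive definite matrix $A$ and $\mu\ge0$, put
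$$\zeta(A,\mu)=(A^{-1}+\mu I)^{-1}e.$$
In an orthonormal eigenbasis of $A$, each nonzero coordinate of $\zeta$ keeps its sign and decreases strictly to zero in absolute value as $\mu$ increases. For $\theta>0$ let $\Gamma_A(\theta)=\zeta(A,\mu)$, where $\mu\ge0$ is least with $|\zeta(A,\mu)|\le\theta$. Put $\Gamma_A(0)=0$, and define
$$\xi(A)=\frac1\Theta\int_\Theta^{2\Theta}\Gamma_A(\theta)\,d\theta,\qquad y(A)=e-A^{-1}\xi(A).$$

For $\zeta=\Gamma_A(\theta)$, the vector $e-A^{-1}\zeta=\mu\zeta$ has length at most $1$. Either $\mu=0$ or $|\zeta|=\theta$, so
$$\langle e-A^{-1}\zeta,\zeta\rangle-\Theta|e-A^{-1}\zeta|\ge0\qquad(\theta\ge\Theta).$$
The left side is concave in $\zeta$. Hence the inequality also holds for the average $\xi(A)$.

Now let $\varepsilon=\|A-A'\|\le\Theta$. The identity
$$\zeta(A,\mu)-\zeta(A',\mu)=(I+\mu A)^{-1}(A-A')(I+\mu A')^{-1}e$$
shows that this difference has length at most $\varepsilon$. Take $\theta\ge\Theta$ and write $\Gamma_{A'}(\theta)=\zeta(A',\mu)$. Then $\zeta(A,\mu)=\Gamma_A(\theta')$ for some $\theta'$ with $|\theta'-\theta|\le\varepsilon$: choose $\theta'=|\zeta(A,\mu)|$ if $\mu>0$, and $\theta'=\theta+\varepsilon$ if $\mu=0$.

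Let $\ell(\theta)\le\sqrt d\,\theta$ be the sum of the absolute values of the coordinates of $\Gamma_A(\theta)$ in the eigenbasis. These absolute values are nondecreasing in $\theta$, so
$$|\Gamma_{A'}(\theta)-\Gamma_A(\theta)|\le\varepsilon+\ell(\theta+\varepsilon)-\ell(\theta-\varepsilon).$$
Averaging over $[\Theta,2\Theta]$ gives
$$|\xi(A')-\xi(A)|\le\varepsilon+\frac1\Theta\int_{2\Theta-\varepsilon}^{2\Theta+\varepsilon}\ell(\theta)\,d\theta\le(1+4\sqrt d)\varepsilon.$$
We have established the following properties.

**Lemma 3.2.** *For symmetric positive definite $A$,*
$$|\xi(A)|\le2\Theta,\qquad |y(A)|\le1,\qquad \langle\xi(A),y(A)\rangle\ge\Theta|y(A)|.$$
*If $A'$ is also symmetric positive definite and $\|A-A'\|\le\Theta$, then $|\xi(A)-\xi(A')|\le5\sqrt d\,\|A-A'\|$.*

## 4. Interpolation of Positive Data

Let $\Lambda\ge1$ and $\Theta\ge1$ be constants, to be chosen in terms of $d$. Suppose that, within distance $\Lambda h$ of $D$, the function $F$ is nonnegative, of class $C^2$, and satisfies
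$$\|\nabla^2F(x)-\nabla^2F(x')\|\le M|x-x'|,\qquad M>0.\tag{4.1}$$
We construct a nonnegative interpolant with error $O(Mh^3)$.

Replacing $F(x)$ by $F(hx)/(Mh^3)$, we may assume $h=M=1$. Let $h_{\min}$ be the shortest side of a cell. The constants $C,C_1,C_2$ below depend only on $d$, and not on $\Lambda$ or $\Theta$.

### 4.1. Choice of derivatives

At each node $v$ take a vector $p_v$ and a symmetric matrix $H_v$, and put $A_v=H_v+\Lambda I$. We require
$$|p_v-\nabla F(v)|+\|H_v-\nabla^2F(v)\|\le Ch_{\min},\tag{4.2}$$
$$q_v(z):=F(v)+\langle p_v,z\rangle+\tfrac12\langle A_vz,z\rangle\ge\tfrac13\Lambda|z|^2\qquad(|z|\le\Lambda).\tag{4.3}$$
The exact gradient and Hessian qualify, because $F\ge0$ and the Taylor remainder is at most $|z|^3/6\le\Lambda|z|^2/6$.

On a grid of equal cubes with at least three nodes in each direction, function values suffice. Interpolate $F$ by a tensor-product quadratic on a block of $3^d$ nodes containing $v$. This interpolation reproduces the Taylor quadratic of $F$, so its gradient and Hessian at $v$ are within $C$ of the exact ones. The pairs $(p_v,H_v)$ satisfying (4.3) form a closed convex set that depends only on $F(v)$ and $\Lambda$ and contains the exact pair. A point of this set nearest to the estimate therefore satisfies (4.2) as well.

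For vertices $v,w$ of one cell, (4.1) and (4.2) imply
$$\|A_w-A_v\|\le C|w-v|,\qquad |p_w-p_v-A_w(w-v)|\le C\Lambda|w-v|.\tag{4.4}$$

Call $v$ *active* if $A_v\ge\frac12\Lambda I$ and the vector $z_v=A_v^{-1}p_v$ has length at most $\Lambda$. At an active node, let $\xi_k(v)$ and $y_k(v)$ be the vectors of Lemma 3.2 for $A=A_v$ and the coordinate vector $e=e_k$.

Define $S$ by $S(v)=F(v)$, by $\partial_IS(v)=0$ for $|I|\ge3$, and, for $k\ne l$, by
$$\begin{aligned}
\partial_kS(v)&=\langle p_v,y_k(v)\rangle,&\quad\partial_k\partial_lS(v)&=\langle A_vy_k(v),y_l(v)\rangle&&\text{if $v$ is active},\\
\partial_kS(v)&=\langle p_v,e_k\rangle,&\quad\partial_k\partial_lS(v)&=\langle H_ve_k,e_l\rangle&&\text{otherwise}.
\end{aligned}\tag{4.5}$$

### 4.2. Cells whose vertices are all active

On such a cell put
$$B_v=A_v^{1/2},\qquad g(v)=B_vz_v,\qquad a_k(v)=B_vy_k(v).$$
Then (3.3) holds. Let $u,v,w$ be vertices of the cell, and assume $\Theta$ is at least the bound $C\sqrt d$ that (4.4) gives for $\|A_w-A_v\|$.

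We first compare the square roots. By (4.4),
$$\|B_uB_w^{-1}\|^2=\|B_w^{-1}A_uB_w^{-1}\|\le1+C/\Lambda\le C.\tag{4.6}$$
The matrix $Z=B_w-B_v$ satisfies $B_wZ+ZB_v=A_w-A_v$. If $\varphi$ and $\psi$ are eigenvectors of $B_w$ and $B_v$ with eigenvalues $\rho$ and $\rho'$, then
$$\langle\varphi,B_wZ\psi\rangle=\frac{\rho}{\rho+\rho'}\langle\varphi,(A_w-A_v)\psi\rangle.$$
So the Frobenius norm of $B_wZ$ is at most that of $A_w-A_v$. With (4.6), this gives
$$\|B_u(B_w-B_v)\|\le C|w-v|.\tag{4.7}$$

The definitions yield the two identities
$$\begin{aligned}
a_k(w)-a_k(v)={}&(B_w-B_v)y_k(v)\\
&+B_w^{-1}\big[(A_w-A_v)(e_k-y_k(v))-\xi_k(w)+\xi_k(v)\big],\\[3pt]
g(w)-g(v)-B_u(w-v)={}&(B_w-B_v)z_v+(B_w-B_u)(w-v)\\
&+B_w^{-1}\big[p_w-p_v-A_w(w-v)-(A_w-A_v)z_v\big].
\end{aligned}$$
Multiply them by $B_u$ and apply (4.4), (4.6), (4.7) and Lemma 3.2. The result is
$$\begin{aligned}
|B_u(a_k(w)-a_k(v))|&\le C|w-v|,\\
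|B_u(g(w)-g(v)-B_u(w-v))|&\le C\Lambda|w-v|.
\end{aligned}\tag{4.8}$$

By independence, $\Delta_k$ is a weighted average, over the edges from $v$ to $w=v+h_ke_k$, of
$$g(w)-g(v)+r_k^+a_k(w)-r_k^-a_k(v)+\sum_{l\ne k}r_l\big(a_l(w)-a_l(v)\big).$$
Since $|r_l|\le h_l\le1$, equations (3.2) and (4.8) give
$$\Delta_k/h_k=B_ue_k-(1-\lambda_k)a_k(u)+\eta,\qquad |B_u\eta|\le C_1\Lambda.$$
Now use $B_ue_k=a_k(u)+B_u^{-1}\xi_k(u)$ and take the inner product with $a_k(u)=B_uy_k(u)$:
$$\begin{aligned}
\langle\Delta_k/h_k,a_k(u)\rangle&=\lambda_k|a_k(u)|^2+\langle\xi_k(u)+B_u\eta,\,y_k(u)\rangle\\
&\ge\lambda_k|a_k(u)|^2+(\Theta-C_1\Lambda)|y_k(u)|.
\end{aligned}$$
We fix $\Theta=C_1\Lambda$, first enlarging $C_1$ if necessary to meet the earlier requirements on $\Theta$. The Cauchy–Schwarz inequality then gives $|\Delta_k|\ge h_k\lambda_k|a_k(u)|$, so Lemma 3.1 applies. Moreover, (4.3) gives
$$S(v)-\tfrac12|g(v)|^2=q_v(-z_v)\ge\tfrac13\Lambda|z_v|^2,$$
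and the left side equals $F(v)$ if $z_v=0$. Thus $S\ge0$ on the cell, and $S>0$ there if the values at its vertices are positive.

### 4.3. The error

At an active node, for $k\ne l$,
$$\langle p_v,y_k\rangle=\langle p_v,e_k\rangle-\langle z_v,\xi_k\rangle,\qquad
\langle A_vy_k,y_l\rangle=\langle H_ve_k,e_l\rangle-\langle e_k,\xi_l\rangle-\langle\xi_k,y_l\rangle.$$
The two lines of (4.5) therefore differ by at most $4\Lambda\Theta$.

On any cell, let $T$ be the Taylor quadratic of $F$ at one vertex. Then $|F-T|\le C$ on the cell. By (4.2), the Hermite data of $S$ and $T$ differ by at most $C\Lambda\Theta$ at each vertex. Formula (3.1), applied to $S-T$, now gives
$$\|S-F\|\le C_2\Lambda^2\quad\text{on }D.\tag{4.9}$$

### 4.4. The remaining cells

Suppose a cell contains a point $x$ with $F(x)\le C_2\Lambda^2$. We show that each of its vertices $v$ is active. For any unit vector $e$,
$$0\le F(x+\Lambda e)+F(x-\Lambda e)\le2C_2\Lambda^2+\Lambda^2\langle\nabla^2F(x)e,e\rangle+\tfrac13\Lambda^3.$$
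Together with (4.1) and (4.2), this gives
$$A_v\ge\left(\tfrac23\Lambda-2C_2-C\right)I.$$
Taylor's formula and (4.2) also give $q_v(x-v)\le C_2\Lambda^2+C\Lambda$.

Fix $\Lambda>\sqrt d$ so large that these bounds imply $A_v\ge\frac12\Lambda I$ and $q_v(x-v)<\Lambda^3/3$. By (4.3), the strictly convex function $q_v$ is at least $\Lambda^3/3$ on the sphere $|z|=\Lambda$, while it is smaller at the interior point $x-v$. Its minimizer $-z_v$ therefore lies inside the sphere, so $v$ is active.

Consequently $F>C_2\Lambda^2$ throughout every cell that has an inactive vertex, and $S>0$ there by (4.9). Undoing the scaling proves our first main result.

**Theorem 4.1.** *For each $d$ there are constants $\Lambda$ and $K$ with the following property. Let a box $D\subset\mathbb R^d$ carry any rectangular grid of mesh size $h$. Let $F$ be a nonnegative $C^2$ function satisfying (4.1) on the set of points within distance $\Lambda h$ of $D$. Then there is a nonnegative $C^1$ tensor-product cubic spline $S$ that interpolates $F$ at the nodes and satisfies*
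$$\|S-F\|\le KMh^3\quad\text{on }D.$$
*If the values at the nodes are positive, then $S>0$.*

*The Hermite data of $S$ at $v$ depend only on $M$, $h$, $F(v)$, $\nabla F(v)$ and $\nabla^2F(v)$. On a grid of equal cubes with at least three nodes in each direction, they can instead be computed from $M$, $h$ and the values of $F$ on a block of $3^d$ nodes containing $v$.*

## 5. Limits on the Accuracy

Both arguments below use the test grid and the notation $R=1/h$, $X=x/h$. In both, $F$ attains its minimum along a parabola that runs very close to a grid line.

### 5.1. Polynomial patches

Let $F=(y-x^2)^2$. Suppose a nonnegative $C^1$ bicubic spline $S$ interpolates $F$ at the nodes and satisfies $\|S-F\|\le\varepsilon h^3$ with $\varepsilon=10^{-4}$.

Put $Y=y/h$ and $E=(S-F)/h^4$. Then $|E|\le\varepsilon R$ and $F/h^4=(RY-X^2)^2$. In the bottom row of cells $E$ is cubic in $Y$, so Markov's inequality gives $|E_Y|\le18\varepsilon R$. Let $w(X)=E(X,0)$. Since $S\ge0$ on the parabola $Y=X^2/R$,
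$$w(X)\ge-18\varepsilon X^2\qquad\text{whenever }X^2\le R.\tag{5.1}$$

Number the nodes as $X_i=X_0+i$, where $X_0\in\{0,-\frac12\}$. The function $w$ is a $C^1$ cubic spline minus $X^4$, and it vanishes at the nodes. Hence, for $0\le t\le1$,
$$w(X_i+t)=w'(X_i)\,t(1-t)^2-w'(X_{i+1})\,t^2(1-t)-t^2(1-t)^2.\tag{5.2}$$
Put $\sigma_i=|w'(X_i)|$. Markov's inequality for quartics gives $\sigma_i\le32\varepsilon R$. At $X_0+\frac12$, equations (5.1) and (5.2) give
$$\tfrac18(\sigma_0+\sigma_1)\ge\tfrac1{16}-\tfrac92\varepsilon,$$
so $\max(\sigma_0,\sigma_1)\ge\frac18$.

Choose $i$ to maximize $2^{-|i|}\sigma_i$. Then $\sigma_i\ge2^{|i|}/16$, and consequently
$$R\ge\frac{2^{|i|}}{512\varepsilon}\ge(|i|+2)^2.$$
Thus $X_{i-1}$ and $X_{i+1}$ are nodes, and (5.1) holds between them. Maximality also gives $\sigma_{i\pm1}\le2\sigma_i$.

Move a distance $t=\frac16$ from $X_i$ in the direction in which $w$ decreases. By (5.2) or its reflection, the value of $w$ there is at most
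$$-\sigma_it(1-t)^2+2\sigma_it^2(1-t)=-\tfrac5{72}\sigma_i.$$
Since $(|i|+1)^2\le\frac94\,2^{|i|}\le36\sigma_i$, inequality (5.1) gives $\frac5{72}\le648\varepsilon$. This is false for $\varepsilon=10^{-4}$, and we have proved the following.

**Theorem 5.1.** *For every $N$, each nonnegative $C^1$ bicubic spline on the test grid that interpolates $F=(y-x^2)^2$ at the nodes satisfies $\|S-F\|>10^{-4}h^3$.*

### 5.2. Rational patches

Let $N$ be odd, so that $x=\pm h/2$ are grid lines. Consider
$$F=(y-b+x^2)^2+\delta,\quad\text{where }\delta\ge0\text{ and }F(h/2,jh)\le h^5\text{ for some integer }0\le j<N.\tag{5.3}$$
Suppose a nonnegative $S\in\mathcal R_\kappa$ interpolates $F$ at the nodes, with $\|S-F\|\le\varepsilon h^3$ and $h\le\varepsilon$. We derive a contradiction when $\varepsilon$ is small in terms of $\kappa$. Implied constants depend only on $\kappa$.

Put $Y=y/h-j$, $\beta=(b-jh)/h^2$, $\delta'=\delta/h^4$ and $\omega=X^2-\beta$. Then
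$$G:=F/h^4=(RY+\omega)^2+\delta',\qquad \left(\tfrac14-\beta\right)^2+\delta'\le\frac1R\le\varepsilon.$$
The scaled error $E=S/h^4-G$ satisfies $|E|\le\varepsilon R$. We work on the three cells that cover $|X|\le\frac32$, $0\le Y\le1$.

*The denominators stay away from zero.* On one of these cells write $S/h^4=P/Q$, with $Q=\sum_{m=0}^3Q_m(X)Y^m$. Normalize so that the largest absolute value of a coefficient of $Q$ is $1$.

The polynomial $EQ=P-GQ$ has bounded degree and is $O(\varepsilon R)$ on the cell, so its coefficients are $O(\varepsilon R)$. As $\varepsilon R\ge1$, it follows that, coefficient by coefficient,
$$(R^2Y^2+2R\omega Y)Q=P+O(\varepsilon R).$$
The terms in $Y^5$ and $Y^4$ show successively that $Q_3$ and $Q_2$ are $O(\varepsilon/R)$. The terms in $X^5Y$, $X^4Y$, $X^5Y^2$ and $X^4Y^2$ show that the cubic and quadratic coefficients of $Q_0$ and $Q_1$ are $O(\varepsilon)$. Thus $Q$ is within $O(\varepsilon)$ of a bilinear polynomial that has a coefficient of absolute value $1$.

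That polynomial has a corner value of absolute value at least some absolute constant $c_0>0$. Since $Q>0$ and $S\in\mathcal R_\kappa$, all corner values of $Q$ are at least $c_0/\kappa-O(\varepsilon)$. A bilinear function attains its minimum at a corner, so $Q\ge c_0/(2\kappa)$ on the whole cell for small $\varepsilon$. The quotient rule now shows that the first and second derivatives of $E=(P-GQ)/Q$ are $O(\varepsilon R)$.

*The spline is small on the middle edge.* Let $s(X)$ be the restriction of $S/h^4$ to $Y=0$. It is nonnegative and $C^1$ on $[-\frac32,\frac32]$. It satisfies $s(\pm\frac12)\le1/R$, and $s''=O(\varepsilon R)$ on each piece. Therefore
$$0\le\frac1R+s'(\pm\tfrac12)\,t+O(\varepsilon Rt^2)\qquad(|t|\le1).$$
Taking $|t|=1/(R\sqrt\varepsilon)$ with the appropriate sign gives $s'(\pm\frac12)=O(\sqrt\varepsilon)$. On the middle edge, the cubic $P(X,0)=s(X)Q(X,0)$ thus has all four Hermite data of size $O(\sqrt\varepsilon)$. It follows that $s(0)=O(\sqrt\varepsilon)$.

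*The spline is negative on the parabola.* Since $\beta=\frac14+O(\sqrt\varepsilon)$, the point $(X,Y)=(0,\beta/R)$ lies in the middle cell, and $G=\delta'$ there. At this point
$$S/h^4=\delta'+E(0,0)+O(\varepsilon)=s(0)-\beta^2+O(\varepsilon)=-\tfrac1{16}+O(\sqrt\varepsilon).$$
This contradicts $S\ge0$ and proves the second lower bound.

**Theorem 5.2.** *For each $\kappa\ge1$ there is $c>0$ with the following property. Let $N$ be odd, let $h=2/N\le c$, and let $F$ satisfy (5.3). Then every nonnegative $S\in\mathcal R_\kappa$ on the test grid that interpolates $F$ at the nodes satisfies*
$$\|S-F\|\ge ch^3.$$

## 6. Applications

**The splines of [7].** Take $b=h^2/4$ and $\delta=h^5$ in Theorem 5.2. The resulting functions are strictly positive quartics with bounded coefficients. No rule for choosing the weights and derivatives in [7] can interpolate them nonnegatively with error $o(h^3)$.

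A single function also suffices. For each $n$, consider the set of $b\in(0,2)$ such that $|b-jh-h^2/4|<h^{5/2}$ for some odd $N\ge n$ and some $0\le j<N$. It is open and dense. By Baire's theorem, some $b$ lies in all these sets. For the fixed quartic $(y-b+x^2)^2$, Theorem 5.2 then applies for infinitely many $N$.

**Arbitrary denominators.** The gradient loses an order even without a bound on the corner ratios. Take $N\ge3$ odd, $b=h^2/4$ and $\delta=0$. A nonnegative rational bicubic interpolant has $S=S_x=0$ at $(\pm h/2,0)$. Its cubic numerator therefore vanishes on the edge between these nodes, which forces $S_y(0,0)\ge0$. But $F_y(0,0)=-h^2/2$, so the gradient error is at least $h^2/2$. Without the constraint it is $O(h^3)$.

**Data above a plane.** Let $L$ be affine, and suppose $F-L$ satisfies the hypotheses of Theorem 4.1. Interpolating $F-L$ and adding $L$ back gives a bicubic interpolant $S\ge L$ with error at most $KMh^3$. The second problem treated in [7] thus has the same exact order.

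**Degree four.** The loss is specific to the degree. Let $F\ge0$ on a rectangle have continuous fourth derivatives bounded by $M_4$, and let $H=H_xH_y$ be bicubic Hermite interpolation. Write $I-H=(I-H_x)+H_x(I-H_y)$ and use the divided difference form of the univariate remainder. This gives
$$|F-HF|\le CM_4h^4\psi,\qquad\psi=t_1^2(1-t_1)^2+t_2^2(1-t_2)^2.$$
The function $\psi$ is $C^1$ on $D$ and vanishes at the nodes. Hence $HF+CM_4h^4\psi$ is a nonnegative $C^1$ biquartic interpolant with error $O(h^4)$.

## 7. Conclusion

For smooth functions that are nonnegative near a rectangle, nonnegative bicubic spline interpolation has worst-case order exactly three. Requiring nonnegative Bernstein coefficients, as in [7], limits the order to two. A local adjustment of the derivatives recovers one order. The last order cannot be recovered by any denominators with bounded corner ratios.

The constants in Theorem 4.1 have not been optimized, and the local construction needs a bound $M$. Two questions remain open. The first is whether Theorem 4.1 holds when $F$ is nonnegative only on $D$ itself. The second is whether denominators with unbounded corner ratios can improve the order in the supremum norm.
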